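\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\est}{\mathrm{est}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mr}{Theorem}
\newtheorem*{mr*}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{A classical recommendation algorithm\\ whose cost does not depend on the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

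\begin{document}
\maketitle

\begin{abstract}
Tang's classical analogue of the Kerenidis--Prakash recommendation system samples from one row of a matrix $A$ after the singular values below a threshold $\sigma$ have been removed. Writing $K=\|A\|_F^2/\sigma^2$, the best classical algorithms spend about $K^2$ time on such a sample, and the quantum algorithm about $\sqrt K$. We give a classical algorithm that, with the same input access and approximation guarantee as Tang's, samples from \emph{every} row in total time $\Ot(\nnz(A)/(\eps\eta))$. Here $\eps$ is the error and $\eta$ is the relative slack in the threshold. The bound does not depend on $K$, the rank, or the condition number. For bounded ratings and fixed $\eps,\eta$, it yields a data structure with polylogarithmic amortized time per update and polylogarithmic time per recommendation. A sublinear variant spends $\Ot(K^2)$ once and $\Ot(K)$ on each row. The resulting recommendation system no longer needs a constant fraction of all preferences to be known.

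The main observation is that the long rows of $A$ can be set aside at little cost in accuracy, and that the remaining matrix can be thresholded implicitly in nearly linear time. One linear sketch then samples from all rows at once. Each sample has the right distribution, but samples from different rows are correlated.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Quantum Machine Learning}

Kerenidis and Prakash \cite{KP17} reduced recommendation to a sampling problem. Given a matrix $A$, a threshold $\sigma$, and a row $i$, discard the singular values of $A$ below roughly $\sigma$, and output a column with probability proportional to its squared entry in row $i$ of the result. With $A$ in a suitable data structure, their quantum algorithm takes time about $\sqrt K$, where
\[ K:=\|A\|_F^2/\sigma^2 \]
bounds the number of singular values that are kept. Tang \cite[Theorem 1]{Tan19} showed that the same data structure lets a classical algorithm run in time polynomial in $K$. We ask how much of the remaining polynomial gap a recommendation system has to pay.

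\textbf{What is known.}
Fix the accuracy parameters and let $\kappa=\|A\|_2/\sigma$. Tang's bound of $K^{12}$ was lowered to $K^3\kappa^{10}$ by Chia et al.\ \cite{CGL22} and to $K^2\kappa^7$ by Bakshi and Tang \cite{BT24}. Chepurko et al.\ \cite{CCH22} treat a different, rank-$k$ guarantee and separate a setup phase from the requests. Their time per request is still at least $\|A\|_F^2/\sigma_k^2+k^2$. Recently, Chakrabarti et al.\ \cite{CHKO26} proved that a fourth power of $\|A\|_F/\|A\|_2$ is necessary, up to a logarithm, for several tasks in this access model. One of them is sampling from a row of a rank-one truncation. This suggests that the quantum speedup is quartic.

\textbf{What the lower bound leaves open.}
That bound concerns one sample from a data structure that is handed over for free. A recommendation system serves many users, and it also has to take in its data. We show that \emph{all} users can be served in about the time it takes to insert the $w=\nnz(A)$ nonzero entries. The table gives costs at fixed accuracy, up to polylogarithmic factors. For earlier work it omits a further factor that grows when thresholding shortens the requested row.

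\begin{center}
\begin{tabular}{lccc}
 & per update & setup & per requested row\\ \hline
\cite{KP17} (quantum) & $1$ & -- & $\sqrt K$\\
\cite{Tan19} & $1$ & -- & $K^{12}$\\
\cite{CGL22} & $1$ & -- & $K^3\kappa^{10}$\\
\cite{BT24} & $1$ & -- & $K^2\kappa^7$\\ \hline
Theorem~\ref{main}(a) & $1$ & $w$ & $1$\\
Theorem~\ref{main}(b) & $1$ & $K^2$ & $K$\\
Theorem~\ref{dynamic} (bounded ratings) & $1$ (amortized) & -- & $1$
\end{tabular}
\end{center}

In the last line, the total time is nearly linear in the number of updates and requests. So for this task, at fixed accuracy, no algorithm that must read its updates can be more than polylogarithmically faster, whether it is quantum or not.

\textbf{Why standard preprocessing does not suffice.}
An explicit rank-$k$ factorization has $(m+n)k$ entries, which can be far more than $w$. Accordingly, input-sparsity algorithms carry an additive $(m+n)\poly(k)$ term \cite{CW13}. Algorithms for principal component projection \cite{FMMS16,AL17,JS19} avoid the factorization. However, they project one vector at a time, and their costs have a term that depends on the spectrum, such as $nK$. Our algorithm removes both the spectral term and the repetition over users.

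\textbf{What we do not claim.}
Like Tang's theorem, ours describes the distribution of the answer to each request. Our answers to different requests are not independent, and obtaining $r$ independent samples per row multiplies our costs by $r$. The quantum algorithm does give independent samples, and its dependence on $1/\eps$ is logarithmic.

\subsection{Recommendation Systems}

In the model of \cite{KP17,Tan19}, a preference matrix $T$ is close to rank $k$, and each of its entries is observed with probability $p$. The relevant threshold has $K\approx k/(\eps^2p)$. Tang's runtime guarantee therefore assumes that $p$ is constant, and Tang points out that matrix completion needs far less data.

Since our cost does not depend on $K$, we can drop this assumption. When $\|T\|_F^2=\Omega(mn)$, it is enough to observe $O(k(m+n)\log(m+n)/\eps^2)$ random entries. Recommending to all users then takes polylogarithmic time per observed entry, for every $k$ and $p$.

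\subsection{Algorithm Sketch}

The formal versions of the following statements are in Sections~\ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}.

\begin{mr*}[\ref{main}, informal]
Given query and $\ell^2$-norm sampling access to $A$, we can sample from any requested row of a matrix $D$ within $\eps\|A\|_F$ of $A$ thresholded at $\sigma(1\pm\eta)$, using either
\begin{itemize}
\item[(a)] $\Ot(w/(\eps\eta))$ setup time and $O(\log m)$ time per request, or
\item[(b)] $\Ot(K^2/(\eps^4\eta^5))$ setup time and $\Ot(K/(\eps\eta)^2)$ time per request.
\end{itemize}
\end{mr*}

For a single request, (b) should be compared with Tang's $\Ot(K^{12}\eps^{-12}\eta^{-6}\|A_i\|^2/\|D_i\|^2)$. The dependence on $w$ in (a), and on $K$ in the request time of (b), are optimal up to logarithms (Appendix~\ref{sec:lower}).

\begin{mr*}[\ref{dynamic}, informal]
For bounded integer ratings, the same guarantee can be maintained under insertions, deletions and changes, for all $\sigma$ at once. Updates take amortized time $\Ot(\eps^{-3}\eta^{-4})$ and requests take time $\Ot(1)$.
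\end{mr*}

\begin{mr*}[\ref{rec}, informal]
The recommendation quality of \cite{Tan19} can be achieved in total time $\Ot(w)$ for all users together, with no assumption that $p$ is constant.
\end{mr*}

There are three steps.

First, a sample from a vector $x$ can be decoded from $x\Omega$, where $\Omega$ is a random matrix with polylogarithmically many columns. The same $\Omega$ works for every row of $D$, so it is enough to compute $D\Omega$. Spielman and Srivastava \cite{SS11} use a sketch in this way to estimate all row \emph{norms} of an implicit matrix.

Second, multiplying by a thresholded matrix reduces to ridge regression, as in \cite{FMMS16,AL17}. If no row is much longer than $\sigma$, the randomized Kaczmarz method \cite{SV09} solves these regressions in nearly linear time, however large $\|A\|_2/\sigma$ is.

Third, we remove the long rows. This is the main new step. At most $\eps^2K$ rows are longer than $\sigma/\eps$, so deleting them is a perturbation of rank at most $\eps^2K$. It can have huge norm. But the part of a matrix that thresholding \emph{discards} always has norm $O(\sigma)$, and we show that a perturbation of rank $r$ moves this part by only $\Ot(\sigma\sqrt r)$ in Frobenius norm. For $r=\eps^2K$, this is $\Ot(\eps\|A\|_F)$.

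For (b), we replace the third step by row and column sampling, as in \cite{FKV04,Tan19}. We also use a sketch $\Omega$ with only $\Ot(K/\eps^2)$ nonzero entries.

\subsection{Further Questions}

Can mutually independent samples from all rows be drawn in nearly linear time? Can the factor $1/\eps$ in (a) be reduced? Finally, Theorem~\ref{dynamic} tolerates a wide range of magnitudes only when entries are never overwritten. We do not know whether this restriction is needed.

\section{Definitions}

We write $A_i$ and $A^{(j)}$ for rows and columns, $\|\cdot\|_2$ and $\|\cdot\|_F$ for spectral and Frobenius norms, and $f\lesssim g$ for $f=O(g)$. Throughout, $0<\eps,\delta\le1/2$, $0<\eta\le1$ and $0<\sigma\le\|A\|_F$. The notation $\Ot(f)$ hides factors polylogarithmic in $f$ and in $mn/(\eps\eta\delta)$. Real arithmetic, elementary functions and uniform random numbers have unit cost. Running times are in expectation.

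\subsection{Low-Rank Approximations}

Let $\Pi_\sigma$ project onto the right singular vectors of $A$ with singular value at least $\sigma$. As in \cite{Tan19}, $A_{\sigma,\eta}$ denotes any matrix $AP_{\sigma,\eta}$, where $P_{\sigma,\eta}$ is symmetric and
\[ \Pi_{\sigma(1+\eta)}\preceq P_{\sigma,\eta}\preceq\Pi_{\sigma(1-\eta)}. \]

We work with one particular soft threshold, the Butterworth filter. Let $M$ be the least even integer with $M\ge\ln(1/\eps)/\eta$, and set
\[ g(y):=\frac{y^{M-1}}{y^M+\sigma^{2M}},\quad \phi(y):=yg(y),\quad \Phi(A):=A\phi(A^TA),\quad \Psi(A):=A-\Phi(A). \]
Thus $\Phi(A)$ is the part of $A$ that we keep, and $\Psi(A)$ is the part that we discard.

\begin{lemma}\label{lem:filter}
Some $P_{\sigma,\eta}$ satisfies $\|\phi(A^TA)-P_{\sigma,\eta}\|_2\le\eps$.
\end{lemma}
\begin{proof}
We have $0\le\phi\le1$. If $x\le\sigma(1-\eta)$, then $\phi(x^2)\le(1-\eta)^{2M}\le\eps$. If $x\ge\sigma(1+\eta)$, then $1-\phi(x^2)\le(1+\eta)^{-2M}\le e^{-\eta M}\le\eps$. Round the corresponding eigenvalues of $\phi(A^TA)$ to $0$ and $1$.
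\end{proof}

\subsection{Sampling}

For $x\ne0$, let $\DD_x(j)=x_j^2/\|x\|^2$. By \cite[Lemma 4.1]{Tan19},
\begin{equation}\label{eq:tv}
\|\DD_x-\DD_y\|_{TV}\le2\|x-y\|/\|x\|.
\end{equation}

The next definition is the conclusion of Tang's theorem, with the added requirement that one matrix $D$ works for all rows.

\begin{definition}
Consider an algorithm that answers a request $i\in[m]$ with an index in $[n]$, and whose randomness has two independent parts. It \emph{serves} $A$ with parameters $(\sigma,\eta,\eps,\delta)$ if the first part determines a matrix $D$ for which, with probability at least $1-\delta$, both of the following hold:
\begin{itemize}
\item $\|D-A_{\sigma,\eta}\|_F\le\eps\|A\|_F$ for some $A_{\sigma,\eta}$;
\item for every $i$ with $A_i\ne0$, we have $D_i\ne0$, and the distribution of the answer to $i$ over the second part is within total variation distance $\delta$ of $\DD_{D_i}$.
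\end{itemize}
\end{definition}

As in Tang's formal statement, $D$ must be close to a low-rank matrix but need not have low rank itself.

We use two concentration facts. The first is the median-of-means estimator: $O(\log(1/\delta))$ independent copies of a random variable give its mean to within any fixed fraction of its standard deviation, with probability $1-\delta$. The second is the matrix Bernstein inequality \cite[Theorem 1.6]{Tro12}. Let $X_c$ be independent, mean-zero $d_1\times d_2$ matrices with $\|X_c\|_2\le b$. If $\|\sum\E X_cX_c^T\|_2$ and $\|\sum\E X_c^TX_c\|_2$ are at most $v$, then with probability $1-\delta$,
\begin{equation}\label{eq:bern}
\Big\|\sum_cX_c\Big\|_2\lesssim\sqrt{v\ln\frac{d_1+d_2}{\delta}}+b\ln\frac{d_1+d_2}{\delta}.
\end{equation}

\section{Data Structure}

Our input model is that of \cite{KP17,Tan19}.

\begin{proposition}[Proposition 3.2 of \cite{Tan19}]\label{prop:ds}
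A matrix $A\in\R^{m\times n}$ with $w$ nonzero entries can be stored in $O(w\log mn)$ space so that each of the following takes $O(\log mn)$ time:
\begin{itemize}
\item reading or changing an entry;
\item reading $\|A_i\|$ or $\|A\|_F$;
\item drawing a row $i$ with probability $\|A_i\|^2/\|A\|_F^2$, or a column from $\DD_{A_i}$.
\end{itemize}
\end{proposition}

These operations let us list the nonzero entries in $O(w\log mn)$ time. Draw a row and then an entry of it, record the entry, and set it to zero. When $\|A\|_F=0$, restore the recorded entries.

\section{Main Algorithm}

We first reduce sampling from all rows of a matrix to a few matrix-vector products. We then show how to compute these products for a thresholded matrix, and finally combine the two.

\subsection{Vector Sampling}

Linear sketches for $\ell^2$-norm sampling are well studied. We borrow random rescaling of coordinates from \cite{AKO11,JST11}. Samplers with very small error appear in \cite{JW18,SWZ25,WZ26}, and \cite{SWZ25} also uses Poisson processes. We give a direct construction, because we need the sketch to be sparse when an upper bound on $\DD_x$ is known.

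Fix weights $\mu_1,\dots,\mu_n\ge0$ with sum $\Lambda\ge1$. A \emph{cloud} is a Poisson process of unit intensity on $\{(j,u):j\in[n],\ 0<u\le\mu_j\}$. We call $j$ the \emph{label} of the point $(j,u)$. To generate a cloud, take a $\mathrm{Poisson}(\Lambda)$ number of points, draw each label from $\mu/\Lambda$, and draw $u$ uniformly from $(0,\mu_j]$.

Call a random matrix with $n$ rows a \emph{$\mu$-sketch} if it has $\polylog(n\Lambda/\delta)$ columns, each a sum of one multiple of $e_j$ for every point $(j,u)$ of a cloud. It has $\Ot(\Lambda)$ nonzero entries in expectation.

\begin{lemma}\label{lem:norm}
There is a $\mu$-sketch $\Gamma$ with the following property. If $\|x\|\le\tau$ and $x_j^2\le\mu_j\tau^2$ for all $j$, then from $x\Gamma$ we can compute, in polylogarithmic time, a number within $\tau^2/100$ of $\|x\|^2$ with probability $1-\delta$.
\end{lemma}
\begin{proof}
Each column is $\omega=\sum_{(j,u)}\pm e_j/\sqrt{\mu_j}$, with a fresh cloud and fresh uniform signs. The variable $x\omega$ is symmetric and compound Poisson. Its second cumulant is $\|x\|^2$, and its fourth is $\sum_{\mu_j>0}x_j^4/\mu_j\le\tau^4$. So $(x\omega)^2$ has mean $\|x\|^2$ and variance at most $3\tau^4$. Take a median of means.
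\end{proof}

\begin{proposition}\label{prop:sampler}
There is a $\mu$-sketch $\Omega$ with the following property. Let $x\ne0$ satisfy $\DD_x(j)\le\mu_j$ for all $j$, and fix $\est\in[\frac12\|x\|^2,2\|x\|^2]$. From $x\Omega$ and $\est$ we can compute, in polylogarithmic time, an index whose distribution is $\delta$-close to $\DD_x$.
\end{proposition}
\begin{proof}
The decoder will be invariant under scaling, so assume $\|x\|=1$. Put $h=1+\ln\Lambda$. We run $J=\lceil600h\ln(2/\delta)\rceil$ independent trials, each with its own cloud.

\textbf{One trial.}
Give the point $p=(j,u)$ the weight $W_p=x_j^2/u$. For $S\subseteq[n]$, let $Z_S$ be the total weight of the points with labels in $S$, and let $Z=Z_{[n]}$. An \emph{$S$-column} is $\omega=\sum_{(j,u):j\in S}\pm e_j/\sqrt u$ with fresh uniform signs. Given the cloud, $x\omega$ is a sum of terms $\pm\sqrt{W_p}$, so
\[ \E(x\omega)^2=Z_S,\qquad \E(x\omega)^4=3Z_S^2-2\sum_{p:\,j\in S}W_p^2\ge Z_S^2,\qquad \E(x\omega)^8\le105Z_S^4. \]
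Hence $O(\log(1/\delta'))$ such columns estimate the second or fourth moment within $1\%$, with probability $1-\delta'$. We take $\delta'=\delta/(2J(2+\lceil\log_2n\rceil))$.

Let $\hat m_2$ and $\hat m_4$ be the two estimates for $S=[n]$. The trial \emph{accepts} if
\[ \hat m_2\ge4\,\est\qquad\text{and}\qquad\hat m_4\le1.2\,\hat m_2^2. \]
For each bit position, the trial also estimates $Z_S$ for the set $S$ of labels with a $1$ in that position. It sets this bit of its output to $1$ exactly when the estimate exceeds $\hat m_2/2$. The decoder returns the output of the first accepting trial. If there is none, or the output is not in $[n]$, it returns an arbitrary index.

\textbf{An exact sample.}
Call a point \emph{big} if $W_p\ge1$, that is, if $u\le x_j^2$. Because $x_j^2\le\mu_j$, the map $(j,u)\mapsto(j,1/W_p)$ takes the big points to a Poisson process with intensity $\DD_x\otimes\mathrm{Uniform}(0,1]$. This process is independent of the other points.

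Condition on the other points, on the number and weights of the big points, and on the signs of the terms $\pm\sqrt{W_p}$ used for $\hat m_2$ and $\hat m_4$. These signs are uniform and independent of the cloud. So the labels of the big points are still independent samples from $\DD_x$, while the set of accepting trials is now fixed. Let $j^*$ be the label of the heaviest big point in the first accepting trial, or a fresh sample from $\DD_x$ if there is no such point. Then $j^*$ has distribution exactly $\DD_x$.

\textbf{The decoder finds it.}
With probability $1-\delta/2$, all estimates are within $1\%$. Suppose so, and consider an accepting trial with largest weight $W$. Then
\[ 3-\frac{2W}{Z}\le3-\frac{2\sum_pW_p^2}{Z^2}\le\frac{1.2\cdot1.01^2}{0.99}\le1.24, \]
so $W\ge0.88Z$. Also $Z\ge2/1.01$, so the heaviest point is big. Each $Z_S$ is at least $0.88Z$ if $S$ contains its label, and at most $0.12Z$ otherwise. Thus every bit of the label is decoded correctly.

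\textbf{Some trial accepts.}
By Jensen's inequality, the points that are not big have expected total weight
\[ \sum_{j:x_j\ne0}x_j^2\ln(\mu_j/x_j^2)\le\ln\Lambda. \]
Their total weight is therefore at most $2h$ with probability at least $1/2$. Independently, with probability $1/(100eh)$, there is exactly one big point and its weight is at least $100h$. When both events occur, the fourth moment is at most $(3-2(100/102)^2)Z^2\le1.08Z^2$, and accurate estimates lead to acceptance. So each trial accepts with probability at least $(1-2\delta')/(200eh)\ge1/(600h)$, and all trials reject with probability at most $\delta/2$.

The decoder therefore returns $j^*$ with probability at least $1-\delta$.
\end{proof}

We now apply the same two sketches to every row of a matrix $Y$. Take $\Gamma$ with failure probability $\delta/m$, and take $\Omega$ independent of $\Gamma$.

\begin{algorithm}[ht]
\caption{\textsc{Answer}}\label{alg:answer}
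\KwIn{A row index $i$, and the vectors $Y_i\Gamma$ and $Y_i\Omega$}
Compute $\est_i$ from $Y_i\Gamma$ by Lemma~\ref{lem:norm}\;
If $\est_i\ge2\eps^2\|A_i\|^2$, decode $(Y_i\Omega,\est_i)$ by Proposition~\ref{prop:sampler} and output the result\;
Otherwise, output a sample from $\DD_{A_i}$\;
\end{algorithm}

Define $D_i:=Y_i$ in the first case and $D_i:=\eps A_i$ in the second. If $A_i=0$, put $D_i=0$ and answer arbitrarily. Note that $D$ depends on $\Gamma$ but not on $\Omega$.

\begin{corollary}\label{cor:rows}
Suppose that $Y_i=0$ whenever $A_i=0$, and that
\begin{equation}\label{eq:dom}
Y_{ij}^2\le\mu_j\max\{\|Y_i\|,\eps\|A_i\|\}^2\quad\text{for all }i,j. \tag{$\diamondsuit$}
\end{equation}
With probability $1-\delta$ over $\Gamma$, every $i$ with $A_i\neq0$ has $D_i\ne0$ and $\|D_i-Y_i\|\le3\eps\|A_i\|$, and the output of \textsc{Answer} on $i$ is $\delta$-close to $\DD_{D_i}$.
\end{corollary}
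\begin{proof}
Let $\tau_i$ be the maximum in \eqref{eq:dom}. By a union bound, we may assume that $|\est_i-\|Y_i\|^2|\le\tau_i^2/100$ for all $i$. If $\est_i\ge2\eps^2\|A_i\|^2$, this forces $\tau_i=\|Y_i\|$, and Proposition~\ref{prop:sampler} applies. Otherwise it forces $\|Y_i\|\le2\eps\|A_i\|$.
\end{proof}

\subsection{Applying a Low-Rank Approximation}

The analysis rests on the partial fraction expansion of the filter. For $t\in[M]$, let
\[ \theta_t=(2t-1)\pi/M,\qquad z_t=\sigma^2e^{\mathrm i\theta_t},\qquad s_t=\sin(\theta_t/2). \]
The $z_t$ are the roots of $y^M+\sigma^{2M}$. Taking the logarithmic derivative of this polynomial gives
\begin{equation}\label{eq:pf}
g(y)=\frac1M\sum_t\frac1{y-z_t},\qquad\phi(y)=1+\frac1M\sum_t\frac{z_t}{y-z_t}.
\end{equation}
For $t\le M/2$ we have $s_t=s_{M+1-t}\ge(2t-1)/M$. Therefore
\begin{equation}\label{eq:sums}
s_t\ge\frac1M,\qquad\frac1M\sum_t\frac1{s_t}\le2+\ln M,\qquad\frac1M\sum_t\frac1{s_t^2}\le3M.
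\end{equation}
For $y\ge0$ we have $|y-z_t|^2=s_t^2(y+\sigma^2)^2+(1-s_t^2)(y-\sigma^2)^2$. So, for every real matrix $B$,
\begin{equation}\label{eq:res}
|y-z_t|\ge s_t(y+\sigma^2),\quad\|(B^TB-z_t)^{-1}\|_2\le\frac1{s_t\sigma^2},\quad\|B(B^TB-z_t)^{-1}\|_2\le\frac1{2s_t\sigma}.
\end{equation}

The discarded part of a matrix is stable in two senses. The first bound below does not involve the size of the perturbation at all.

\begin{theorem}\label{thm:stable}
For all $A,B\in\R^{m\times n}$,
\begin{align*}
\|\Psi(A)-\Psi(B)\|_F&\le(2+\ln M)\,\sigma\sqrt{2\rank(A-B)},\\
\|\Psi(A)-\Psi(B)\|_F&\le4M\|A-B\|_F.
\end{align*}
\end{theorem}
\begin{proof}
Let $E=A-B$ and $X_t=A(A^TA-z_t)^{-1}-B(B^TB-z_t)^{-1}$. By \eqref{eq:pf}, $\Psi(B)-\Psi(A)=\frac1M\sum_tz_tX_t$. Since $A(A^TA-z_t)^{-1}=(AA^T-z_t)^{-1}A$,
\begin{align*}
X_t&=(AA^T-z_t)^{-1}\big[A(B^TB-z_t)-(AA^T-z_t)B\big](B^TB-z_t)^{-1}\\
&=-(AA^T-z_t)^{-1}\big[AE^TB+z_tE\big](B^TB-z_t)^{-1}.
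\end{align*}
The last line shows that $\rank X_t\le2\rank E$. The definition of $X_t$ and \eqref{eq:res} show that $\|X_t\|_2\le1/(s_t\sigma)$. Together these give $\|z_tX_t\|_F\le\sigma\sqrt{2\rank E}/s_t$.

Applying \eqref{eq:res} to the last line instead gives $\|z_tX_t\|_F\le(\frac14+1)\|E\|_F/s_t^2$. Average each bound over $t$ using \eqref{eq:sums}.
\end{proof}

\begin{corollary}\label{cor:heavy}
Write $A=H+L$, where $H$ holds the rows of norm greater than $\nu\sigma$ and $L$ holds the others. Then
\[ \|\Phi(A)-(H+\Phi(L))\|_F\le\sqrt2\,(2+\ln M)\|A\|_F/\nu. \]
\end{corollary}
\begin{proof}
The difference equals $\Psi(L)-\Psi(A)$, and $\rank H\le\|A\|_F^2/(\nu\sigma)^2$.
\end{proof}

It remains to apply the filter to a matrix with short rows. We need the computed map to be linear and independent of its input, so that it defines a single matrix whose rows we can sample.

\begin{proposition}\label{prop:apply}
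Let $\nu\ge1$, $\lambda=\nu^2\sigma^2$ and $\xi\in(0,1/2]$. Suppose every row of $B\in\R^{m\times n}$ has norm at most $\nu\sigma$. We can choose a random matrix $\tilde G$ such that, with probability $1-\delta$,
\[ \|\tilde G-g(B^TB)\|_2\le\xi/\lambda. \]
Choosing $\tilde G$ and computing a product $\tilde Gx$ each take time
\[ \nu M\,(\nnz(B)+m+n+M)\,\polylog(m\nu M/(\xi\delta)). \]
\end{proposition}

The matrix $\tilde G$ is a polynomial of degree about $\nu M$ in an approximation to $\lambda(B^TB+\lambda)^{-1}$, and that approximation is a fixed sequence of Kaczmarz steps. The proof is in Appendix~\ref{sec:deferred}, as is the proof of the following sublinear counterpart.

\begin{proposition}\label{prop:sub}
Given $A$ as in Proposition~\ref{prop:ds}, we can randomly choose weights $\mu$ and an implicit matrix $Y$ such that, with probability $1-\delta$, condition \eqref{eq:dom} holds and
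\[ \|Y_i-\Phi(A)_i\|\le19\eps\|A_i\|\quad\text{for all }i. \]
In time $\Ot(K^2M^5/\eps^4)$ we can make this choice, draw the $\mu$-sketches $\Gamma$ and $\Omega$, and prepare to compute $Y_i\Gamma$ and $Y_i\Omega$ for any $i$ in time $\Ot(KM^2/\eps^2)$.
\end{proposition}

\subsection{Proof of Theorem 1}\label{sec:proof1}

\begin{mr}\label{main}
Let $A\in\R^{m\times n}$ have $w$ nonzero entries and be stored as in Proposition~\ref{prop:ds}. A classical algorithm can serve $A$ with parameters $(\sigma,\eta,\eps,\delta)$ at either of the following costs.
\begin{itemize}
\item[(a)] Each request takes $O(\log m)$ time, after a setup taking time
\[ \Ot\Big(\frac{w+\eta^{-1}}{\eta}\cdot\min\Big\{\frac1\eps,\ 1+\max_i\frac{\|A_i\|}{\sigma}\Big\}\Big). \]
\item[(b)] Each request takes $\Ot(K/(\eps\eta)^2)$ time, after a setup taking time $\Ot(K^2/(\eps^4\eta^5))$. In this case the error bound holds row by row: $\|D_i-(A_{\sigma,\eta})_i\|\le\eps\|A_i\|$ for all $i$.
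\end{itemize}
\end{mr}

\begin{algorithm}[ht]
\caption{Sampling from every row}\label{alg:full}
\KwIn{$A$ as in Proposition~\ref{prop:ds}, and parameters $\sigma,\eta,\eps,\delta$}
List the entries of $A$ and drop its zero rows and columns, so that $m,n\le w$\;
Set $\nu=\min\{(2+\ln M)/\eps,\ 1+\max_i\|A_i\|/\sigma\}$\;
Split $A=H+L$ as in Corollary~\ref{cor:heavy}\;
Choose $\tilde G$ by Proposition~\ref{prop:apply}, with $B=L$ and $\xi=\eps/m$\;
Draw $\Gamma$ and $\Omega$ with $\mu_j=1$ for all $j$\;
For $Y:=H+LL^TL\tilde G$, compute $Y\Gamma$ and $Y\Omega$ one column at a time\;
Run \textsc{Answer} on every row and store the outputs in a table\;
\end{algorithm}

\begin{proof}
We obtain error $O(\eps)$ and failure probability $O(\delta)$. Dividing both parameters by a constant then gives the statement. Part (b) follows from Proposition~\ref{prop:sub}, Corollary~\ref{cor:rows} and Lemma~\ref{lem:filter}, since $M=\Ot(1/\eta)$. For part (a) we use Algorithm~\ref{alg:full}. The first part of its randomness is $(\tilde G,\Gamma)$.

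\textbf{Correctness:}
We have $\Phi(L)=LL^TL\,g(L^TL)$ and $\|L\|_2^2\le m\lambda$. So when Proposition~\ref{prop:apply} succeeds,
\[ \|Y-(H+\Phi(L))\|_F\le\|L\|_F\cdot m\lambda\cdot\xi/\lambda\le\eps\|A\|_F. \]
If $\nu=(2+\ln M)/\eps$, then Corollary~\ref{cor:heavy} puts $H+\Phi(L)$ within $\sqrt2\eps\|A\|_F$ of $\Phi(A)$. Otherwise $H=0$ and the two matrices are equal. Condition \eqref{eq:dom} is automatic when all $\mu_j=1$. Corollary~\ref{cor:rows} now gives the required answer distributions, for a matrix $D$ with
\begin{equation}\label{eq:DPhi}
\|D-\Phi(A)\|_F\le6\eps\|A\|_F.
\end{equation}
By Lemma~\ref{lem:filter}, $\|D-A_{\sigma,\eta}\|_F\le7\eps\|A\|_F$.

\textbf{Runtime:}
The sketches have $\Ot(1)$ columns and take $\Ot(w)$ time to draw. Each column needs one product with $\tilde G$, which costs $\Ot(\nu M(w+M))$, and four sparse products, which cost $O(w)$. Decoding all rows costs $\Ot(w)$. A request is a lookup in the table.
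\end{proof}

Two variants follow from the same proof.
\begin{itemize}
\item Keeping $D$ and drawing $r$ independent copies of $\Omega$ gives $r$ samples per row that are independent given $D$, at $r$ times the cost.
\item If every row has norm $O(\sigma)$, we may take $\nu=1+\max_i\|A_i\|/\sigma$, so that $H=0$. Then (a) also holds row by row, and its cost is polylogarithmic in $1/\eps$.
\end{itemize}

\subsection{Proof of Theorem 2}\label{sec:proof2}

\begin{mr}\label{dynamic}
Fix $\eta,\eps,\delta$. Suppose $A$ starts at zero and undergoes a fixed sequence of entry updates, with all nonzero entries of magnitude in $[1,b]$. There is a classical data structure that answers a request $(i,\sigma)$ in time $\Ot(1)$. At each time and for each $\sigma$, it serves the current matrix with parameters $(\sigma,\eta,\eps,\delta)$. Its amortized update time is $\Ot(b^2\eps^{-3}\eta^{-4})$. If each position is written at most once, the factor $b^2$ improves to $\log(2b)$.
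\end{mr}
\begin{proof}
Again it suffices to get error $O(\eps)$. Define $M$ using $\eta/2$ in place of $\eta$. We keep $A$ as in Proposition~\ref{prop:ds}, along with a snapshot $B$ (initially zero) and the number $\|A-B\|_F^2$. This costs $O(\log mn)$ per update.

Whenever $\|A-B\|_F>\eps\|B\|_F/M$, we \emph{rebuild}. We set $B=A$ and run Algorithm~\ref{alg:full} on $B$, with slack $\eta/2$, for every threshold in a geometric grid. The grid has ratio $1+\eta/4$, starts at $\eps\|B\|_F/\sqrt n$, and ends at its first point above $2\|B\|_F$.

\textbf{Correctness:}
At any request, $\frac34\|B\|_F\le\|A\|_F\le\frac54\|B\|_F$. If $\sigma$ lies below the grid, we sample from $A_i$. This is valid with $D=A$, because $\|A-A\Pi_\sigma\|_F\le\sigma\sqrt n\le\eps\|B\|_F$.

Otherwise we use the table of a grid point $\sigma'\in[\sigma,(1+\eta/4)\sigma]$. Let $\Phi$ be the filter for $\sigma'$. By \eqref{eq:DPhi} and the second bound of Theorem~\ref{thm:stable},
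\[ \|D-\Phi(A)\|_F\le6\eps\|B\|_F+(1+4M)\|A-B\|_F\lesssim\eps\|A\|_F. \]
For rows with $B_i=0$ we sample from $A_i$ and set $D_i=A_i$, which moves $D$ by at most $\|A-B\|_F$. Lemma~\ref{lem:filter} finishes the argument, since every $A_{\sigma',\eta/2}$ is an $A_{\sigma,\eta}$.

\textbf{Runtime:}
The grid has $\Ot(1/\eta)$ points, so a rebuild costs $\Ot(\nnz(A)/(\eps\eta^2))+\Ot(1/(\eps\eta^3))$. We charge the second term to the update that caused the rebuild.

Suppose a rebuild comes $u$ updates after the previous one. Then $\|A-B\|_F^2\le4b^2u$ and $\|B\|_F^2\ge\nnz(B)$, so
\[ \nnz(A)\le\nnz(B)+u\le(1+4b^2M^2/\eps^2)\,u. \]
This gives the first bound.

If no position is overwritten, then $\|A\|_F^2=\|B\|_F^2+\|A-B\|_F^2$. Hence $\|A\|_F^2$ grows by a factor of at least $1+\eps^2/M^2$ between rebuilds. During the first $u$ insertions it lies in $[1,ub^2]$. So these insertions cause $O(M^2\eps^{-2}\log(2ub))$ rebuilds, each with $\nnz(A)\le u$.
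\end{proof}

\section{Application to Recommendations}

\subsection{Preference Matrix}

We use the model of \cite{KP17,Tan19}. The entry $T_{ij}\in[0,1]$ records how much user $i$ likes product $j$, and the ideal recommendation for user $i$ is a sample from $\DD_{T_i}$. We assume that $\|T-T_k\|_F\le\rho\|T\|_F$ for a known $k$, where $T_k$ is a best rank-$k$ approximation.

Guarantees are given for users who like enough products. Call user $i$ \emph{$\gamma$-typical} if $\|T_i\|^2\ge\|T\|_F^2/((1+\gamma)m)$. Every member of a $(\gamma,\zeta)$-typical set in the sense of \cite{Tan19} is $\gamma$-typical.

\subsection{Matrix Sampling}

Following Achlioptas and McSherry \cite{AM07}, the input $A$ has independent entries. The entry $A_{ij}$ is $T_{ij}/p$ with probability $p$, and is $0$ otherwise. The next lemma is a standard denoising argument; compare \cite{Cha15}. Let $N=m+n$, and let $C_0$ be a large enough absolute constant.

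\begin{lemma}\label{lem:denoise}
Let $\sigma=\eps\sqrt{p/k}\,\|A\|_F$, and suppose that
\begin{equation}\label{eq:p}
p\ge\frac{C_0\,kN\ln N}{\eps^2\|T\|_F^2}. \tag{$\clubsuit$}
\end{equation}
With probability $1-O(1/N)$, we have $\sqrt p\|A\|_F\le2\|T\|_F$, all rows of $A$ have norm at most $\sigma$, and every $A_{\sigma,1/5}$ satisfies $\|A_{\sigma,1/5}-T\|_F\lesssim(\eps+\rho)\|T\|_F$.
\end{lemma}
\begin{proof}
The quantity $p^2\|A\|_F^2$ is a sum of independent $[0,1]$-valued variables with mean $p\|T\|_F^2\ge C_0\ln N$. By a Chernoff bound, $\sqrt p\|A\|_F$ is within a factor $2$ of $\|T\|_F$ with probability $1-O(1/N)$. In that case
\[ \frac{C_0N\ln N}{4p}\le\sigma^2\le\frac{4\eps^2\|T\|_F^2}{k}. \]
Apply \eqref{eq:bern} to the entries of $A-T$, with $b=1/p$ and $v=N/p$. Since \eqref{eq:p} implies $p\ge(\ln N)/N$, we get $\|A-T\|_2\lesssim\sqrt{N\ln N/p}$ with probability $1-1/N$. For large $C_0$ this is at most $\sigma/2$. It follows that $\|A_i\|\le\sqrt n+\sigma/2\le\sigma$.

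Let $X=A_{\sigma,1/5}-T$ and $\tau=\|T-T_k\|_F$. Then $\|X\|_2\le1.2\sigma+0.5\sigma$. By Weyl's inequality, the rank of $A_{\sigma,1/5}$ is at most the number of singular values of $T$ that are at least $0.3\sigma$. That number is at most $k+12\tau^2/\sigma^2$. So $X$ is within Frobenius distance $\tau$ of $A_{\sigma,1/5}-T_k$, which has rank at most $2k+12\tau^2/\sigma^2$. Therefore
\[ \|X\|_F^2\le(2k+12\tau^2/\sigma^2)\|X\|_2^2+\tau^2\lesssim k\sigma^2+\tau^2\lesssim(\eps^2+\rho^2)\|T\|_F^2.\qedhere \]
\end{proof}

\subsection{Proof of Theorem 3}\label{sec:proof3}

\begin{mr}\label{rec}
Assume \eqref{eq:p}. Given $A$ as in Proposition~\ref{prop:ds}, along with $k$, $p$ and $\eps$, a classical algorithm builds a table of recommendations for all users in time $\nnz(A)\polylog(N/\eps)$. Let $\mathcal O_i$ be the distribution of the recommendation for user $i$, given $A$ and the first part of the randomness. With probability $1-O(1/N)$, for all $\gamma>0$ and $\psi\in(0,1)$, all but $\psi m$ of the $\gamma$-typical users satisfy
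\[ \|\mathcal O_i-\DD_{T_i}\|_{TV}\lesssim(\eps+\rho)\sqrt{(1+\gamma)/\psi}. \]
\end{mr}
\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:denoise}, and give up if some row of $A$ is longer than $\sigma$. Otherwise apply Theorem~\ref{main}(a) with parameters $(\sigma,\,1/5,\,\eps\sqrt p,\,\eps/N)$.

\textbf{Correctness:}
With probability $1-O(1/N)$,
\[ \|D-T\|_F\le\eps\sqrt p\|A\|_F+\|A_{\sigma,1/5}-T\|_F\lesssim(\eps+\rho)\|T\|_F. \]
All but $\psi m$ rows have $\|D_i-T_i\|\le\|D-T\|_F/\sqrt{\psi m}$. For a $\gamma$-typical user among them, $\|D_i-T_i\|/\|T_i\|\lesssim(\eps+\rho)\sqrt{(1+\gamma)/\psi}$, and \eqref{eq:tv} gives the claim. If $D_i=0$, this ratio is $1$ and the claim holds for any answer.

\textbf{Runtime:}
The minimum in Theorem~\ref{main}(a) is at most $2$. So $\eps$ and $p\ge(\ln N)/N$ enter only through logarithms.
\end{proof}

\appendix
\section{Deferred Proofs}\label{sec:deferred}

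\begin{proof}[Proof of Proposition~\ref{prop:apply}]
Let $V=2\lambda(B^TB+\lambda)^{-1}-I$. An eigenvalue $y$ of $B^TB$ corresponds to the eigenvalue $v=(\lambda-y)/(\lambda+y)\in(-1,1]$ of $V$.

\textbf{A polynomial in $V$.}
Put $\alpha_t=\nu^{-1}e^{\mathrm i(\theta_t-\pi)/2}$ and $\beta_t=(1-\alpha_t)/(1+\alpha_t)$. Then $z_t=-\lambda\alpha_t^2$ and $\operatorname{Re}\alpha_t=s_t/\nu$, and $1\le|1+\alpha_t|\le2$. Hence
\[ 1-|\beta_t|^2=\frac{4\operatorname{Re}\alpha_t}{|1+\alpha_t|^2}\ge\frac1{\nu M}. \]
Let $U_l$ be the Chebyshev polynomials of the second kind, so that $|U_l|\le l+1$ on $[-1,1]$. Substituting $y=\lambda(1-v)/(1+v)$ and using their generating function,
\[ \frac1{y-z_t}=\frac{2(1+v)}{\lambda(1+\alpha_t)^2}\cdot\frac1{1-2\beta_tv+\beta_t^2}=\frac{2(1+v)}{\lambda(1+\alpha_t)^2}\sum_{l\ge0}\beta_t^lU_l(v). \]
By \eqref{eq:pf},
\[ g(B^TB)=\frac{I+V}{\lambda}\sum_{l\ge0}c_lU_l(V),\qquad c_l:=\frac2M\sum_t\frac{\beta_t^l}{(1+\alpha_t)^2}. \]
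The $c_l$ are real, since the $\alpha_t$ come in conjugate pairs, and $|c_l|\le2e^{-l/(2\nu M)}$. So for some $d=O(\nu M\log(\nu M/\xi))$, dropping the terms with $l\ge d$ causes error at most $\xi/(2\lambda)$. The remaining coefficients take $O(Md)$ time to compute.

\textbf{Approximating $V$.}
Let $\hat B=[B\ \ \sqrt\lambda I]$, and let $\Pi$ project onto its kernel. The upper left $n\times n$ block of $\Pi$ is
\[ I-B^T(BB^T+\lambda)^{-1}B=\lambda(B^TB+\lambda)^{-1}. \]
Let $Q_i$ project onto the hyperplane orthogonal to $\hat B_i$. It fixes the kernel of $\hat B$ and preserves its row space. For $x$ in the row space, $\|\hat Bx\|^2\ge\lambda\|x\|^2$. Also $\|\hat B_i\|^2\le2\lambda$. So a uniformly random $i$ gives
\[ \E\|Q_ix\|^2=\|x\|^2-\frac1m\sum_i\frac{(\hat B_ix)^2}{\|\hat B_i\|^2}\le\Big(1-\frac1{2m}\Big)\|x\|^2. \]
Let $Q$ be a product of $r$ independent such projections. Summing over an orthonormal basis of the row space gives $\E\|Q-\Pi\|_F^2\le me^{-r/(2m)}$.

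Set $\tau=\xi/(40d^4)$ and $r=\lceil2m\ln(4m/(\tau^2\delta))\rceil$. Let $\tilde V$ be twice the upper left block of $Q$, minus $I$. By Markov's inequality, $\|\tilde V-V\|_2\le\tau$ with probability $1-\delta$. We draw the $r$ indices once and reuse them in every product. Applying $Q_i$ costs $O(1+\nnz(B_i))$, so applying $\tilde V$ costs $O(n+(r/m)(m+\nnz(B)))$ in expectation.

\textbf{Combining the two.}
Define $\tilde G=\lambda^{-1}(I+\tilde V)\sum_{l<d}c_lU_l(\tilde V)$. The recurrence $U_{l+1}(v)=2vU_l(v)-U_{l-1}(v)$ computes $\tilde Gx$ with $d$ products by $\tilde V$, which gives the time bound. The same recurrence shows that
\[ U_l(\tilde V)-U_l(V)=2\sum_{j<l}U_{l-1-j}(V)\,(\tilde V-V)\,U_j(\tilde V). \]
By induction on $l<d$, this difference has norm at most $4d^3\tau\le1$, and $\|U_l(\tilde V)\|_2\le2d$. Since $|c_l|\le2$, replacing $V$ by $\tilde V$ changes the truncated series by at most $(4d^2\tau+16d^4\tau)/\lambda\le\xi/(2\lambda)$.
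\end{proof}

For the sublinear algorithm we need one more perturbation bound. For $G\succeq0$, write $G_+=G+\sigma^2I$ and $\|X\|_G=\|G_+^{1/2}XG_+^{1/2}\|_2$. Say that $G'\succeq0$ is \emph{$\vartheta$-close} to $G$ if $-\vartheta G_+\preceq G'-G\preceq\vartheta G_+$. Note that $\|g(G)\|_G\le2$, because $g(y)\le1/\max\{y,\sigma^2\}$.

\begin{lemma}\label{lem:gram}
If $G'$ is $\vartheta$-close to $G$ and $\vartheta\le1/2$, then $\|g(G')-g(G)\|_G$ and $\|\phi(G')-\phi(G)\|_2$ are both at most $6M\vartheta$.
\end{lemma}
\begin{proof}
By \eqref{eq:res}, $\|(G-z_t)^{-1}\|_G\le1/s_t$. Since $G_+\preceq2G'_+$, we also have $\|(G'-z_t)^{-1}\|_G\le2/s_t$. Therefore
\[ X_t:=(G-z_t)^{-1}-(G'-z_t)^{-1}=(G-z_t)^{-1}(G'-G)(G'-z_t)^{-1} \]
satisfies $\|z_tX_t\|_2\le\|X_t\|_G\le2\vartheta/s_t^2$. Now use \eqref{eq:pf} and \eqref{eq:sums}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
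Let $\ell=\ln(2mnKM/(\eps\delta))$ and $q=\lceil C_1K(M\ell/\eps)^2\rceil$, for a large constant $C_1$.

\textbf{Construction.}
Draw $q$ rows of $A$ independently by squared norm. Scale each to norm $\|A\|_F/\sqrt q$, and call the resulting matrix $R$. Let $\pi_j=\|R^{(j)}\|^2/\|A\|_F^2$. We can sample from $\pi$ by sampling from a uniformly random row of $R$, and we can compute any $\pi_j$ with $q$ queries.

Draw $j_1,\dots,j_q$ independently from $\pi$, and let $C$ have columns $R^{(j_c)}/\sqrt{q\pi_{j_c}}$. These have norm $\|A\|_F/\sqrt q\le\sigma$. Choose $\tilde G$ by Proposition~\ref{prop:apply}, with $B=C^T$, $\nu=1$, $\xi=\eps/(K+1)$ and failure probability $\delta/4$.

For each $i$, let $a_i\in\R^q$ be the row vector with entries $A_{ij_c}/\sqrt{q\pi_{j_c}}$, except that entries of magnitude greater than $\|A_i\|$ are replaced by zero. Define
\[ Y_i:=a_iC^T\tilde GR,\qquad\mu_j:=81K\pi_j/\eps^2. \]

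\textbf{Concentration.}
Let $G=RR^T$. We claim that each of the following fails with probability at most $\delta/4$:
\begin{itemize}
\item[(i)] $R^TR$ is $(\eps/M)$-close to $A^TA$;
\item[(ii)] $CC^T$ is $(\eps/M)$-close to $G$;
\item[(iii)] $\|a_iC^T-A_iR^T\|\le\eps\sigma\|A_i\|$ for all $i$.
\end{itemize}
For (i), multiply $R^TR$ on both sides by $(A^TA)_+^{-1/2}$. The result is an average of $q$ independent copies of a matrix $X$ with $0\preceq X\preceq KI$ and $\E X\preceq I$. So $\E X^2\preceq KI$, and \eqref{eq:bern} gives (i) by the choice of $q$. Conditioned on $R$, the same argument gives (ii).

For (iii), condition on $R$ and fix $i$ with $A_i\ne0$. Let $X=A_{ij}(R^{(j)})^T/\pi_j$ with $j\sim\pi$. Then $\E X=A_iR^T$ and $\E\|X\|^2\le v:=\|A_i\|^2\|A\|_F^2$. The vector $a_iC^T$ is an average of $q$ independent copies of $X\cdot\mathbf 1[\|X\|^2\le qv]$. The truncation moves the mean by at most $v/\sqrt{qv}=\sqrt{v/q}$. By \eqref{eq:bern}, the average is within $O(\ln(mq/\delta))\sqrt{v/q}$ of its mean, except with probability $\delta/(4m)$. Since $\sqrt{v/q}=\sigma\|A_i\|\sqrt{K/q}$, claim (iii) follows.

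\textbf{Accuracy.}
Assume (i)--(iii) and the success of Proposition~\ref{prop:apply}. Since $\|G_+\|_2\le(K+1)\sigma^2$, we have $\|\tilde G-g(CC^T)\|_G\le\eps$. By (ii) and Lemma~\ref{lem:gram}, $\|\tilde G-g(G)\|_G\le7\eps$, and so $\|\tilde G\|_G\le6$. Because $R^Tg(G)R=\phi(R^TR)$,
\begin{align*}
Y_i-\Phi(A)_i={}&(a_iC^T-A_iR^T)\tilde GR+A_iR^T(\tilde G-g(G))R\\
&+A_i(\phi(R^TR)-\phi(A^TA)).
\end{align*}
We have $\|G_+^{-1/2}R\|_2\le1$ and $\|G_+^{-1/2}\|_2\le1/\sigma$. So the first two terms have norms at most $6\eps\|A_i\|$ and $7\eps\|A_i\|$. The third has norm at most $6\eps\|A_i\|$, by (i) and Lemma~\ref{lem:gram}.

The same bounds give $\|a_iC^TG_+^{-1/2}\|\le(1+\eps)\|A_i\|$, and hence $\|a_iC^T\tilde G\|\le9\|A_i\|/\sigma$. By Cauchy--Schwarz,
\[ Y_{ij}^2\le81\|A_i\|^2\|R^{(j)}\|^2/\sigma^2=\mu_j\eps^2\|A_i\|^2, \]
which implies \eqref{eq:dom}.

\textbf{Runtime.}
Forming $C$ takes $\Ot(q^2)$ time. The sketches use $\Ot(\Lambda)$ points, where $\Lambda=81K/\eps^2\lesssim q$, and each point requires reading one column of $R$. So drawing them and computing $R[\Gamma\ \Omega]$ also takes $\Ot(q^2)$ time. We then compute and store $C^T\tilde GR[\Gamma\ \Omega]$ in time $\Ot(q^2M)$. This matrix has $q$ rows and polylogarithmically many columns. On request $i$, we form $a_i$ with $O(q)$ queries and multiply it by the stored matrix, in time $\Ot(q)$.
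\end{proof}

\section{A Lower Bound for Many Users}\label{sec:lower}

We adapt the Fourier sampling lower bound of \cite{AA18}. The use of a trigonometric test function together with a martingale bound follows \cite{CHKO26}.

\begin{proposition}
Let $\eta=1/5$, and let $\eps,\delta$ be small enough constants. Let $n$ be a large power of two and $m\ge n$. There is a distribution on $(m+n)\times2n$ matrices, with $w=\Theta(mn)$ and $K=\Theta(n)$, such that the following holds. A classical algorithm that serves every input needs $\Omega(mn/\log n)$ operations of Proposition~\ref{prop:ds}, in expectation, to answer the requests $1,\dots,m$.
\end{proposition}

So serving all rows can require $\Omega(w/\log K)$ time. Letting $m$ grow polynomially in $n$ shows that a setup time of $\poly(K)\polylog(mn)$ forces a request time of $\Omega(K/\log K)$.

\begin{proof}
Let $W$ be the symmetric orthogonal Walsh--Hadamard matrix of order $n$, and let $X\in\{\pm1\}^{m\times n}$ be uniformly random. For a large constant $c$, set $\sigma=c\sqrt m$ and
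\[ A=\begin{pmatrix}X&0\\ \sigma I&\sigma W\end{pmatrix},\qquad P=\frac12\begin{pmatrix}I&W\\ W&I\end{pmatrix}. \]
Then $P$ is a projector, $A^TA=2\sigma^2P+(X^TX\oplus0)$, and $\|A\|_F^2=(1+2c^2)mn$. With probability $1-o(1)$ we have $\|X\|_2=O(\sqrt m)$. In that case no singular value of $A$ lies in $[0.8\sigma,1.2\sigma]$, and the Davis--Kahan theorem gives $\|P_{\sigma,\eta}-P\|_2=O(c^{-2})$.

For $i\le m$ we have $A_iP=\frac12(X_i,X_iW)$. By \eqref{eq:tv} and Cauchy--Schwarz, the answer to $i$ is within total variation distance $O(c^{-2}+c\eps+\delta)+o(1)$ of $\DD_{(X_i,X_iW)}$, on average over $X$ and $i\in[m]$. Choose the constants so that this is below $0.01$.

Let $Z_{ij}=(X_iW)_j$. Give the answer $n+j$ the score $1-\cos Z_{ij}\in[0,2]$, and give answers in $[n]$ the score $0$. An exact sample from $(X_i,X_iW)$ has expected score $\frac12\E[Z_{11}^2(1-\cos Z_{11})]$. This tends to $1/2$, because $Z_{11}$ has bounded fourth moment and tends to a standard Gaussian $Z$, for which $\E[Z^2\cos Z]=0$. So the algorithm's expected score is at least $0.48-o(1)$.

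Now suppose that the algorithm uses $o(mn/\log n)$ operations in expectation. All magnitudes in $A$ are fixed, so each operation reveals at most one sign of $X$. By Markov's inequality, there is an $r=o(n/\log n)$ such that a uniformly random row $i$ has at most $r$ revealed signs with probability $1-o(1)$.

Let $S_{ij}$ be the contribution of the revealed signs to $Z_{ij}$. As the signs of row $i$ are revealed, $S_{ij}$ is a martingale with steps $\pm n^{-1/2}$. Apply Azuma's inequality to its first $r$ steps and take a union bound over $j$. This gives $\max_j|S_{ij}|=o(1)$ with probability $1-o(1)$.

The unrevealed signs are still independent and uniform. So if $r_i$ signs of row $i$ have been revealed, the conditional expectation of $\cos Z_{ij}$ on this event is
\[ \cos(S_{ij})\cos(n^{-1/2})^{\,n-r_i}\ge e^{-1/2}-o(1) \]
for every $j$. The expected score is then at most $1-e^{-1/2}+o(1)<0.4$, a contradiction.
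\end{proof}

\end{document}
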